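\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{Online Revenue Maximization with Anonymous Consumer Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A seller posts prices for a divisible product to $T$ consumers, drawn i.i.d.\ from $n$ types with unknown probabilities and unknown concave utilities. Earlier work on this model obtains regret $O(\sqrt{T\log T})$ when the profit is concave and each purchase discloses the buyer's type. Here the seller sees only the purchased quantity, the demand curves may cross, merge and branch, and the profit may have many local maxima. We ask i) whether regret of order $\sqrt T$ survives, and ii) how much the missing labels cost. Up to a logarithm, it survives for arbitrary concave utilities. If the demand curves are smooth of order $\beta$ in a one-sided sense, $n\ge6$ and $T\ge n^7$, the minimax regret is $n^{1/(2\beta)}\sqrt T$ up to a factor $\log T$. This is $\sqrt{nT}$ for arbitrary concave utilities, and $n^{1/4}\sqrt T$ under the second- and third-order conditions of the original model.
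\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the posted-price model of Shen \cite{Shen}, each arriving consumer belongs to one of $n$ types and buys the quantity that maximizes a concave utility minus her payment. The seller knows neither the utilities nor the frequencies of the types. Under a second-order and a third-order condition on the utilities, Shen gives a binary search for the maximum of a concave profit, with regret $O(\sqrt{T\log T})$. The search compares what the same type buys at two prices. For this purpose it is assumed that a purchase identifies the type, and branching of the demand curves is excluded.

This paper asks what happens when branching is allowed. A seller who keeps a price fixed sees at most $n$ different quantities. After changing the price he sees at most $n$ other quantities, and nothing tells him which goes with which. We show that the mere fact that there are few types is enough to learn at rate $\sqrt T$, without concavity of the profit. Let $\cR_\beta(n,T)$ be the minimax regret when the demand curves have one-sided smoothness $\beta\in\{1,2,\dots\}$. Our main result is
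\begin{equation}\label{main}
c_\beta\, n^{\frac1{2\beta}}\sqrt T\;\le\;\cR_\beta(n,T)\;\le\;C_\beta\, n^{\frac1{2\beta}}\sqrt T\,\log T
\qquad (n\ge 6,\ T\ge n^{6+1/\beta}).
\end{equation}
The case $\beta=1$ covers all concave utilities with bounded purchases, and $\beta=2$ covers Shen's conditions. For $\beta\ge2$ we also check that the factor $n^{1/(2\beta)}$ disappears when the types are disclosed, so it is a cost of anonymity.

The closest work on hidden types concerns an indivisible item, where each demand curve is a single step. Cesa-Bianchi, Cesari and Perchet \cite{CCP} prove an $\Omega(\sqrt{nT})$ lower bound there, and match it up to logarithms and an instance-dependent additive term. That term is removed in \cite{BCMG}, and \cite{LNOPZ} treats a contextual version. These results rest on the market demand having only $n$ steps. With concave utilities even one type can have an arbitrary decreasing demand curve. In that setting we know of no earlier guarantee, even for two hidden types, that beats the rates for a general population. Those rates are $T^{2/3}$ by the discretization of \cite{KL}, and $T^{(\beta+1)/(2\beta+1)}$ under two-sided smoothness \cite{WCS}, up to logarithms. They improve to $\sqrt T$ if the profit is assumed concave \cite{AFHKR}. Hiding a finite type is not harmless in general: in Stackelberg games with unknown follower payoffs it can rule out no-regret learning \cite{Bollini}.

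Our upper bound never tries to identify the types. It uses the fact that a decreasing curve passes a given level only once. The probability of buying more than $q$ is therefore a step function of the price with at most $n$ steps, for every $q$. To benefit from smoothness, section two replaces the quantity by local Taylor coefficients, which are still monotone and pass far fewer levels. Section three reads these coefficients from anonymous purchases. Section four estimates the profit on half of any given set of prices, and section five turns this into a pricing policy. Section six proves the lower bound with a braid of smooth demand curves, in which the seller knows the whole picture but not which branch each type takes.

Several tools are borrowed. Confidence bands that optimize over intervals come from shape-restricted regression \cite{Dumbgen}. Resolving half of a set and recursing is used in active learning \cite{KLMZ}, and elimination in phases follows \cite{EMM}. Recovering several polynomials from mixed evaluations is the subject of \cite{ALRS}. The last step of the lower bound is the averaging argument of \cite{ACFS}.

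\section{What Does A Third-Order Condition Give}

There is one product with unit cost $c$, and the seller chooses a markup $p\in[0,1]$, which we simply call the price. There are at most $n$ types, with probabilities $w_i$. Type $i$ has a continuous concave utility $v_i$ on a bounded interval of quantities and buys
$$k_i(p)\in\argmax_k\ \{v_i(k)-(c+p)k\},$$
with a fixed rule for ties. Each $k_i$ is nonincreasing. The expected profit from one consumer is
$$\Pi(p)=p\sum_i w_ik_i(p).$$
Replacing $v(k)$ by $\lambda v(k/\lambda)$ multiplies demand and profit by $\lambda$, and multiplies $v'''$ by $\lambda^{-2}$. We call this \emph{rescaling}.

The conditions of \cite{Shen} are $v''\le-\mu<0$ and $v'''\le2$, with purchases given by $v'(k(p))=c+p$. Differentiating this equation yields
\begin{equation}\label{derivs}
k'=\frac1{v''},\qquad k''=\frac{v'''}{|v''|^3},\qquad (pk)''=\frac{p\,v'''-2(v'')^2}{|v''|^3}.
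\end{equation}
So the profit from one type is concave exactly when $pv'''\le2(v'')^2$. The factor $(v'')^2$ is missing from the derivation of \cite[Theorem 2.1]{Shen}, and rescaling shows that $v'''\le 2$ cannot imply concavity by itself. What the two conditions do give is $|k'|\le1/\mu$ and the one-sided bound $k''\le2/\mu^3$. This suggests the following classes.

\begin{definition}\label{class}
Let $\beta\ge1$ be an integer and put $r=\beta-1$. The class $\cK_1$ consists of all nonincreasing $k:[0,1]\to[0,1]$. For $\beta\ge2$, the class $\cK_\beta$ consists of those $k\in\cK_1$ for which $k^{(r-1)}$ is absolutely continuous, $|k^{(u)}|\le1$ for $u\le r$, and a fixed version of $k^{(r)}(p)-p$ is nonincreasing.
\end{definition}

The classes decrease with $\beta$. Shen's conditions place the demand curves in $\cK_2$ after a rescaling that depends only on $\mu$ and the largest purchase. From now on $k_i\in\cK_\beta$ for all $i$, and $C$ denotes constants that depend only on $\beta$.

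We now extract monotone quantities that move much less than $k_i$ does. Put $g_i(p)=k_i(p)-p^\beta/\beta!$. Then $|g_i^{(u)}|\le2$ for $u\le r$, and $g_i^{(r)}$ is nonincreasing with total drop at most $3$. Split $[0,1)$ into $K$ half-open \emph{windows} of length $1/K$. For $p$ in the window with right endpoint $b$, define the \emph{features}
\begin{equation}\label{features}
f_{ij}(p)=\frac12+\frac{K^{-j}}{12}\sum_{u=j}^{r}g_i^{(u)}(p)\frac{(b-p)^{u-j}}{(u-j)!},\qquad j=0,\dots,r.
\end{equation}
The sum is at most $2e<6$ in absolute value, so $f_{ij}\in[0,1]$. It is the $j$th derivative at $b$ of the degree $r$ Taylor polynomial of $g_i$ at $p$. Expanding that polynomial around $b$ and evaluating it at $p$ gives
\begin{equation}\label{recover}
k_i(p)=\frac{p^\beta}{\beta!}+\sum_{j=0}^r\frac{(K(p-b))^j}{j!}\,\bigl(12f_{ij}(p)-6\bigr),
\end{equation}
where $|K(p-b)|\le1$. When \eqref{features} is differentiated in $p$ inside a window, the sum telescopes. In the Stieltjes sense,
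$$df_{ij}(p)=\frac{K^{-j}}{12}\,\frac{(b-p)^{r-j}}{(r-j)!}\;dg_i^{(r)}(p).$$
The coefficient lies between $0$ and $K^{-r}/12$. We have proved the following.

\begin{theorem}\label{structure}
Let $F_j=\sum_iw_if_{ij}$.
\begin{enumerate}
\item[(i)] Each $f_{ij}$ takes values in $[0,1]$ and is nonincreasing on each window. Its drops within the $K$ windows add up to at most $K^{-r}$. The same holds for $F_j$.
\item[(ii)] If $F_0(p),\dots,F_r(p)$ are known to within $\eta$, then averaging \eqref{recover} over the types gives $\Pi(p)$ to within $12e\eta$.
\end{enumerate}
\end{theorem}

Thus the $n$ curves $f_{1j},\dots,f_{nj}$ together pass an average level at most $nK^{-r}$ times inside the windows. To balance this against the number of windows, we take
\begin{equation}\label{K}
K=\lceil n^{1/\beta}\rceil,\qquad\text{so that}\qquad nK^{-r}\le K.
\end{equation}

\section{Regrets And Anonymous Observations}

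\begin{definition}
In round $t$ a policy $\pi$ posts $p_t$, using the past observations and its own randomness. An independent type $X_t\sim w$ arrives, and the seller observes only the number $k_{X_t}(p_t)$. The regret is
$$R_T(\pi)=T\sup_{p}\Pi(p)-\E\sum_{t=1}^T\Pi(p_t).$$
We write $\cR_\beta(n,T)$ for the infimum over policies of the supremum of $R_T(\pi)$ over markets with at most $n$ types and curves in $\cK_\beta$. The policy may depend on $n$, $T$ and $\beta$.
\end{definition}

Through section five we assume that $n\le T$ and that $T$ exceeds a constant depending on $\beta$. Otherwise the regret bounds proved there are trivial.

The seller works on the randomly shifted grid
$$\cG=\{(a+\xi)/T:\ a=0,\dots,T-2\},\qquad \xi\text{ uniform on }[0,1].$$
Demand is nonincreasing, so $\Pi(z)\ge\Pi(p)-(p-z)$ for $z\le p$. Also $\Pi(p)\le p$. Hence
\begin{equation}\label{grid}
\max_{\cG}\Pi\ge\sup\Pi-2/T .
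\end{equation}

For $r\ge1$ the features involve derivatives, which a single purchase does not show. We measure them on short intervals $[z,z+\delta]$, where
$$\theta=T^{-r(r+5)},\qquad \delta=\theta T^{-5}.$$
Call the grid \emph{regular} if $r=0$, or if $g_i^{(r)}(z)-g_i^{(r)}(z+\delta)\le\theta T^{-2}$ for all $i$ and all $z\in\cG$. These differences are nonnegative, and their sum over $i$ and $z$ has expectation
$$\sum_iT\int_0^{1-1/T}\bigl(g_i^{(r)}(z)-g_i^{(r)}(z+\delta)\bigr)\,dz\le3nT\delta\le3\theta T^{-3}.$$
By Markov's inequality the grid is regular with probability at least $1-3/T$.

Fix a tolerance $\gamma\in(0,1)$ and let $\nu=\lceil5n\log T/\gamma\rceil$. Call a type \emph{heavy} if $w_i\ge\gamma/n$ and \emph{light} otherwise. The light types have total probability at most $\gamma$.

A \emph{probe} at $z\in\cG$ records features for $\nu$ consumers. If $r=0$, it posts $z$ for $\nu$ rounds and computes each consumer's feature exactly from her purchase. If $r\ge1$, it has three steps.
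\begin{enumerate}
\item Post each of the nodes $z+u\delta/r$, $u=0,\dots,r$, for $\nu$ rounds. A \emph{candidate} is a polynomial of degree at most $r$ whose value at every node is a quantity observed at that node. There are at most $n^{r+1}$ candidates.
\item Draw $x$ uniformly from $I=[z,z+\delta]$ and post it for $\nu$ rounds.
\item For each consumer of step 2, choose a candidate $P$ with $P(x)$ closest to her purchase. Record the features \eqref{features} at $z$, with $P$ in place of her demand curve.
\end{enumerate}

Most candidates mix several types. The random price $x$ rules out the harmful ones, as we now show. Suppose that the grid is regular and $\nu\le T$, so that $\gamma\ge1/T$. Let $P_i$ be the degree $r$ Taylor polynomial of $k_i$ at $z$, and let $\|\cdot\|$ be the supremum norm on $I$. The oscillation of $k_i^{(r)}$ on $I$ is at most $2\theta T^{-2}$, so
$$\|k_i-P_i\|\le2\theta T^{-2}\delta^r .$$
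Except with probability $\beta n(1-\gamma/n)^\nu\le\beta T^{-4}$, every heavy type is seen at every node. The interpolant of a heavy $k_i$ at the nodes is then a candidate. It is within $C\theta T^{-2}\delta^r$ of $k_i$ on $I$, because interpolation at $r+1$ equally spaced nodes has bounded norm and fixes $P_i$. The candidate $P$ chosen for a consumer of this type is at least as close to $k_i$ at $x$. Therefore
\begin{equation}\label{match}
|P(x)-P_i(x)|\le C\theta T^{-2}\delta^r .
\end{equation}

The Remez inequality \cite{BE} gives $\|Q\|\le(4|I|/|E|)^r\sup_E|Q|$ for every polynomial $Q$ of degree at most $r$ and every measurable $E\subset I$ of positive length. So for a fixed $Q$, the event $|Q(x)|<\theta\|Q\|$ has probability at most $4\theta^{1/r}=4T^{-r-5}$. The candidates are fixed before $x$ is drawn, and there are at most $T^{r+2}$ pairs $(P,i)$. Except with probability $4T^{-3}$, all pairs therefore satisfy $|P(x)-P_i(x)|\ge\theta\|P-P_i\|$.

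In that case \eqref{match} gives $\|P-P_i\|\le CT^{-2}\delta^r$. Equivalence of norms on polynomials gives $|Q^{(u)}(z)|\le C\delta^{-u}\|Q\|$. So the derivatives of $P$ and $k_i$ at $z$, of orders $0$ to $r$, differ by at most $CT^{-2}\le\gamma$. By \eqref{features} the features then differ by at most $\gamma$. In summary:

\begin{proposition}\label{probe}
Suppose that the grid is regular and $\nu\le T$. A probe at $z$ lasts at most $(r+2)\nu$ rounds. Given the past, the types of its $\nu$ recorded consumers are i.i.d.\ with law $w$. With probability at least $1-CT^{-3}$, every recorded consumer of a heavy type $i$ has recorded features within $\gamma$ of $f_{i0}(z),\dots,f_{ir}(z)$.
\end{proposition}

\section{One-Time Survey Algorithm}

A survey probes prices $z_0\le\dots\le z_M$, with repetitions allowed, and pools neighboring probes. A \emph{run} is a nonempty set $J$ of consecutive indices whose prices lie in one window. An index $a\ge1$ is \emph{inner} if $\{a-1,a\}$ is a run.

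Fix a feature $j$, and let $\hat S_J(q)$ be the fraction of its recorded values in the probes of $J$ that exceed $q$. Put $\eta_J=\gamma+2\sqrt{\gamma/(n|J|)}$ and
\begin{equation}\label{UL}
\begin{aligned}
U_a&=\gamma+\int_0^1\min_{\text{runs }J\text{ ending at }a}\bigl(\hat S_J(q)+\eta_J\bigr)\,dq,\\
L_a&=-\gamma+\int_0^1\max_{\text{runs }J\text{ starting at }a}\bigl(\hat S_J(q)-\eta_J\bigr)\,dq.
\end{aligned}
\end{equation}
The run is chosen inside the integral. Each level $q$ can thus pool probes for as long as no type passes that level.

\begin{algorithm}[H]
\caption{One-Time Survey Algorithm}\label{alg1}
\begin{algorithmic}[1]
\State Input: a nonempty set $B=\{y_1<\dots<y_{|B|}\}\subset\cG$ and an accuracy $\varepsilon\in(0,1]$.
\State Set $\gamma=\varepsilon/(2700\beta)$ and $M=\lceil4K+K/(n\gamma)\rceil$.
\State Probe $z_0=y_1$ and $z_a=y_{\lceil a|B|/M\rceil}$ for $a=1,\dots,M$, with tolerance $\gamma$.
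\State Compute \eqref{UL} for every feature and every $a$.
\For{each inner $a$ with $U_{a-1}-L_a\le164\beta\gamma$ for all features}
\State Declare every $p\in B\cap[z_{a-1},z_a]$ \emph{resolved}.
\State Estimate each $F_j(p)$ by $(U_{a-1}+L_a)/2$, and get $\hat\Pi(p)$ from \eqref{recover}.
\EndFor
\end{algorithmic}
\end{algorithm}

If a price is resolved twice, either estimate may be kept. The integrands in \eqref{UL} are step functions, so for fixed $\beta$ the computation is polynomial in $T$. No matching of types between different probes is attempted.

\begin{theorem}\label{survey}
Algorithm \ref{alg1} lasts at most $CK(n/\varepsilon+1/\varepsilon^2)\log T$ rounds. Suppose that the grid is regular and the survey lasts at most $T$ rounds. Then, given the past, with probability at least $1-CT^{-2}$ it resolves at least half of $B$, and $|\hat\Pi(p)-\Pi(p)|\le\varepsilon$ at every resolved price.
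\end{theorem}

\begin{proof}
The length is at most $(M+1)(r+2)\nu$, which gives the first claim. Fix a feature and drop the index $j$. Put
$$S_a(q)=\sum_iw_i\mathbf 1\{f_i(z_a)>q\},\qquad S_J=\frac1{|J|}\sum_{a\in J}S_a ,$$
so that $F(z_a)=\int_0^1S_a(q)\,dq$.

\emph{Concentration.} A run $J$ has $\nu|J|$ recorded consumers. By Hoeffding's inequality, the fraction of them whose true feature exceeds $q$ is within $\sqrt{\gamma/(n|J|)}$ of $S_J(q)$, except with probability $2e^{-2\nu\gamma/n}\le2T^{-10}$. Likewise the fraction of light consumers is at most $\gamma+\sqrt{\gamma/(n|J|)}$, except with probability $T^{-10}$. There are at most $T^2$ runs. The true features take at most $n(M+1)\le T^2$ values, so only $T^2+1$ levels need to be considered. Apply also Proposition \ref{probe} to each of the at most $T$ probes. With probability at least $1-CT^{-2}$ we get, for all features, all runs and all real $q$,
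\begin{equation}\label{conc}
S_J(q+\gamma)-\eta_J\le\hat S_J(q)\le S_J(q-\gamma)+\eta_J .
\end{equation}
Assume \eqref{conc} from now on.

\emph{The estimates are accurate.} If $J$ ends at $a$, then $S_J\ge S_a$ by Theorem \ref{structure}(i). Hence
$$U_a\ge\gamma+\int_0^1S_a(q+\gamma)\,dq\ge F(z_a).$$
Symmetrically $L_a\le F(z_a)$. For inner $a$ and $p\in[z_{a-1},z_a]$, monotonicity gives $L_a\le F(p)\le U_{a-1}$. At a resolved price each $F_j(p)$ is therefore known to within $82\beta\gamma$. By Theorem \ref{structure}(ii), the error in $\Pi(p)$ is at most $12e\cdot82\beta\gamma\le\varepsilon$.

\emph{The intervals are short on average.} For a level $q$, cut $\{0,\dots,M\}$ into maximal runs on which $S_a(q)$ is constant. Call them blocks, and let $N(q)$ be their number. A new block begins at $a\ge1$ only if $a$ is not inner, or if $f_i(z_a)\le q<f_i(z_{a-1})$ for some $i$. For any interval $H$ of length one, Theorem \ref{structure}(i) and \eqref{K} give
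\begin{equation}\label{blocks}
\int_HN(q)\,dq\le K+\sum_i\sum_{a\text{ inner}}\bigl(f_i(z_{a-1})-f_i(z_a)\bigr)\le K+nK^{-r}\le2K .
\end{equation}

Let $J(a,q)$ be the part of the block of $a$ at level $q-\gamma$ that ends at $a$. For this run, \eqref{conc} gives $\hat S_J(q)+\eta_J\le S_a(q-\gamma)+2\eta_J$. Integrating over $q$,
$$U_a-F(z_a)\le4\gamma+4\sqrt{\gamma/n}\int_0^1|J(a,q)|^{-1/2}\,dq .$$
A block of size $d$ contributes at most $2\sqrt d$ to $\sum_a|J(a,q)|^{-1/2}$. By Cauchy--Schwarz this sum is at most $2\sqrt{(M+1)N(q-\gamma)}$. Now use Jensen's inequality, \eqref{blocks}, and the bounds $K/n\le\gamma M$ and $M\ge4$:
$$\sum_{a=0}^M\bigl(U_a-F(z_a)\bigr)\le4\gamma(M+1)+8\sqrt{2K\gamma(M+1)/n}\le20\gamma M .$$
The same argument at level $q+\gamma$ gives $\sum_a(F(z_a)-L_a)\le20\gamma M$. The drops $F(z_{a-1})-F(z_a)$ at inner indices add up to at most $K^{-r}\le K/n\le\gamma M$. Thus
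\begin{equation}\label{widths}
\sum_{a\text{ inner}}(U_{a-1}-L_a)\le41\gamma M .
\end{equation}

\emph{Half of $B$ is resolved.} The terms in \eqref{widths} are nonnegative and there are $\beta$ features. So at most $M/4$ inner indices fail the test in line 5. At most $K\le M/4$ indices are not inner. Hence at least half of $a=1,\dots,M$ pass. If $u$ is uniform on $(0,1]$, then $y_{\lceil u|B|\rceil}$ is uniform on $B$, and it lies in $[z_{a-1},z_a]$ whenever $(a-1)/M<u\le a/M$. It is therefore resolved with probability at least $1/2$.
\end{proof}

The cost of a survey does not depend on the size or the shape of $B$, and the survey posts only prices within $\delta$ of $B$. This lets us confine it to prices that are already known to be nearly optimal, however scattered they are.

\section{Dynamical Elimination Algorithm}

\begin{algorithm}[H]
\caption{Dynamical Elimination Algorithm}\label{alg2}
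\begin{algorithmic}[1]
\State Input: $(n,\beta,T)$. Draw $\cG$ and set $A_1=\cG$.
\For{$\ell=1,2,\dots$, until $T$ consumers have been served}
\State Set $\varepsilon_\ell=2^{-\ell}$ and $B=A_\ell$.
\While{$B\neq\emptyset$}
\State Run Algorithm \ref{alg1} on $(B,\varepsilon_\ell)$ and remove the resolved prices from $B$.
\EndWhile
\State Set $A_{\ell+1}=\{p\in A_\ell:\ \hat\Pi(p)\ge\max_{A_\ell}\hat\Pi-2\varepsilon_\ell\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each phase repeats the survey until every surviving price has an estimate, and then discards the prices that are clearly worse than the best one.

\begin{theorem}\label{upper}
For all $n\ge1$ and $T\ge2$, the policy $\pi$ of Algorithm \ref{alg2} satisfies
$$R_T(\pi)\le C\Bigl(n^{\frac1{2\beta}}\sqrt T\,\log T+n^{1+\frac1\beta}\log^3T\Bigr)$$
in every market with at most $n$ types and demand curves in $\cK_\beta$.
\end{theorem}

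\begin{proof}
At most $T$ surveys are completed. With probability at least $1-C/T$, the grid is regular and the conclusion of Theorem \ref{survey} holds for all of them. The complementary event contributes at most $C$ to the regret, so we work on this event.

Every completed survey at least halves $B$. Phase $\ell$ therefore contains at most $1+\log_2T$ surveys and lasts at most $CK(n/\varepsilon_\ell+1/\varepsilon_\ell^2)\log^2T$ rounds.

All estimates in phase $\ell$ are accurate to within $\varepsilon_\ell$. So a best grid price is never discarded, and every price in $A_{\ell+1}$ has profit within $4\varepsilon_\ell$ of it. Prices off the grid are posted only when $r\ge1$, and then $\Pi$ is $2$-Lipschitz. By \eqref{grid}, a round in phase $\ell$ loses at most $8\varepsilon_\ell+2/T+2\delta$. This also holds for $\ell=1$, since $0\le\Pi\le1$.

Put $\varepsilon_*=\sqrt{K/T}\,\log T$. At most $C\log T$ phases have $\varepsilon_\ell\ge\varepsilon_*$, so
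\begin{align*}
R_T(\pi)&\le C+8\varepsilon_*T+CK\log^2T\sum_{\ell:\ \varepsilon_\ell\ge\varepsilon_*}\Bigl(n+\frac1{\varepsilon_\ell}\Bigr)\\
&\le C\sqrt{KT}\,\log T+CKn\log^3T .
\end{align*}
Finally $K\le2n^{1/\beta}$.
\end{proof}

We end this section with three variations of the model.

\subsubsection*{Several Products}
In \cite{Shen} there are $m$ products and the utilities are additive across them. One copy of Algorithm \ref{alg2} per product has total regret at most $m$ times the bound of Theorem \ref{upper}.

\subsubsection*{Choke Prices}
A consumer with utility $\log(1+k)$ or $1-e^{-k}$ stops buying at a finite price, where her demand has a convex kink. For $\beta=2$ this can be allowed. Suppose that $k_i$ is $1$-Lipschitz and satisfies Definition \ref{class} where it is positive. At the choke price $f_{i0}$ and $f_{i1}$ jump up by at most $1/(12K)$. Add $\mathbf 1\{k_i>0\}/(12K)$ to both, and keep this term as a third feature. The three features satisfy Theorem \ref{structure}(i) and still determine $k_i$ through \eqref{recover}. Except with probability $nT\delta$, no choke price lies in an interval $[z,z+\delta]$ with $z\in\cG$, so a probe reads the indicator off the purchase. Theorem \ref{upper} follows with different constants.

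\subsubsection*{Disclosed Types}
The following benchmark is included only for comparison with the lower bound.

\begin{proposition}\label{labels}
If the curves lie in $\cK_2$ and the seller also observes $X_t$ after each sale, some policy has regret at most $C(\sqrt T\log T+nT^{1/4}\log^2T)$.
\end{proposition}

\begin{proof}
Modify Algorithm \ref{alg1} for $\beta=2$ by taking $K=\lceil\gamma^{-1/2}\rceil$ and $M=4K$. Let $\tilde f_i(z_a)$ be a value recorded for type $i$ in probe $a$, clipped to $[0,1]$, or $0$ if there is none. After the probes, post $z_0$ for $\lceil5\log T/\gamma^2\rceil$ rounds and let $\hat w$ be the observed type frequencies. Set $U_a,L_a=\sum_i\hat w_i\tilde f_i(z_a)\pm3\gamma$.

With probability at least $1-CT^{-2}$, every heavy type is recorded to within $\gamma$ in every probe, and Hoeffding's inequality gives $|\sum_i(\hat w_i-w_i)\tilde f_i(z_a)|\le\gamma$ for all $a$ and both features. Then $L_a\le F(z_a)\le U_a$. Since $K^{-1}\le\gamma M$, the sum in \eqref{widths} is at most $13\gamma M$. So the conclusion of Theorem \ref{survey} holds, now with length $C(n\varepsilon^{-3/2}+\varepsilon^{-2})\log T$. Repeat the proof of Theorem \ref{upper} with $\varepsilon_*=T^{-1/2}\log T$.
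\end{proof}

\section{Lower Bounds Of Regrets}

We build markets that share their type probabilities and the union of their demand curves. They differ only in the branch that each type takes where two curves touch. Over one short range of prices, the slightly more frequent types move up by two places and the slightly less frequent ones move down by two, like the two sides of a conveyor belt. This raises the mean demand. It is hard to notice, because each type takes the place of another with almost the same probability.

Let $n\ge6$ and $T\ge n^{6+1/\beta}$. Dropping one type if necessary, assume $n=2N$. Put
$$K=\lceil n^{1/\beta}\rceil\ge2,\qquad\lambda=\tfrac18\sqrt{K/T},\qquad\psi_u=\min\{u-1,N-u\},$$
and define the probabilities
$$w_{2u-1}=\frac{1+\lambda\psi_u}{n},\qquad w_{2u}=\frac{1-\lambda\psi_u}{n},\qquad u=1,\dots,N.$$
Since $\lambda N\le1$, all of them are at least $1/(2n)$. Also $\psi_1=\psi_N=0$, and $\sum_u\psi_u=\lfloor(N-1)^2/4\rfloor\ge N^2/9$.

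\subsubsection*{The Strands}
Fix a $C^\infty$ function $d:[0,1]\to[1/4,3/4]$ with $d'<0$ and $pd(p)\le1/4$ everywhere, and with $d(p)=1/(4p)$ on $[1/2,1]$. Split $[1/2,1]$ into $K$ equal \emph{cells}, each with a local coordinate $y\in[0,1]$. The \emph{core} of a cell is the part $0.3<y<0.7$, and its \emph{transit zone} is the part $y\in[0.2,0.3]\cup[0.7,0.8]$.

Fix three $C^\infty$ functions of $y$ with values in $[0,1]$, all vanishing near $y=0$, $1/2$ and $1$:
\begin{itemize}
\item $\zeta$ equals $1$ on the transit zone;
\item $\chi_1$ equals $1$ exactly at $y=0.2$ and $y=0.8$;
\item $\chi_2$ equals $1$ exactly at $y=0.3$ and $y=0.7$.
\end{itemize}
We take $\chi_1$ and $\chi_2$ with disjoint supports, and with all derivatives zero at the points where they equal $1$. Repeat the three functions in every cell and set them to zero for $p<1/2$. For $j=1,\dots,n$ define
\begin{align*}
o_j&=j+\frac{(-1)^{j+1}}2\bigl(\chi_1-\mathbf 1\{1<j<n\}\,\chi_2\bigr),\\
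\kappa_j&=d+\frac{c_0}{n}\Bigl(o_j-\sum_iw_io_i-\zeta\Bigr).
\end{align*}
We call $\kappa_j$ the $j$th \emph{strand}.

The last bracket is at most $n+1$ in absolute value, and its derivatives of orders $1$ to $\beta$ are at most $CK^\beta\le Cn$ in absolute value. We can therefore choose $c_0>0$, depending only on $\beta$, so that every strand takes values in $(0,1)$, has slope at most $\frac12\max d'<0$, and has its first $\beta$ derivatives bounded by $C$.

The strands are strictly ordered except at four prices in each cell. At $y=0.2$ and $y=0.8$ the pairs $(1,2),(3,4),\dots,(n-1,n)$ touch. At $y=0.3$ and $y=0.7$ the pairs $(2,3),\dots,(n-2,n-1)$ touch. Touching strands agree in all derivatives. A curve that changes strands at such a point is thus still $C^\infty$, with the same bounds.

\subsubsection*{The Markets}
In market $0$, type $i$ follows strand $i$. Market $l$, for $l=1,\dots,K$, is the same except that in cell $l$ the types exchange strands wherever two strands touch. The third exchange undoes the second and the fourth undoes the first, so the two markets agree outside cell $l$.

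Every resulting curve $k$ is the demand of a strictly concave utility, defined on the purchased quantities by $v'(k(p))=c+p$. Rescaling by a constant puts all curves in $\cK_\beta$ and multiplies the regrets by that constant, so we compute without rescaling.

In market $0$ the mean demand is $d-c_0\zeta/n$. The optimal profit is $1/4$, and every price in a transit zone loses at least $c_0/(2n)$.

In the core of cell $l$ in market $l$, type $i$ is on strand $\tau(i)$, where
$$\tau(i)=i+2\quad(i\text{ odd},\ i<n-1),\qquad\tau(i)=i-2\quad(i\text{ even},\ i>2),$$
and $\tau(n-1)=n$, $\tau(2)=1$. At the center of that cell the mean demand exceeds $d$ by
$$\frac{c_0}n\sum_iw_i\bigl(\tau(i)-i\bigr)=\frac{4c_0\lambda}{n^2}\sum_u\psi_u\ge\frac{c_0\lambda}9 .$$
So in market $l$ every price outside cell $l$ loses at least $c_0\lambda/18$.

\subsubsection*{The Information}
At a given price the purchase is a function of the consumer's strand. It is therefore enough to compare the probabilities of the strands in markets $0$ and $l$. We use $\mathrm{KL}(w\|w')\le\sum_j(w_j-w_j')^2/w_j'$.

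In the core of cell $l$, each strand's probability changes by at most $\lambda/n$, because $|\psi_{u+1}-\psi_u|\le1$ and $\psi_1=\psi_N=0$. One round there has divergence at most $2\lambda^2$. In the transit zone of cell $l$ the change is at most $\lambda N/n$, and the divergence is at most $2N^2\lambda^2$. Elsewhere it is zero.

Fix a policy and let $\rho$ be its largest regret in the $K+1$ markets. If $\rho>c_0n^{1/(2\beta)}\sqrt T$ we are done, so assume otherwise. Let $T_l$ count the rounds in cell $l$, and let $Z$ count the rounds in all transit zones. Transit prices are informative but costly. Indeed $\E_0Z\le2n\rho/c_0$, and hence
$$N^2\,\E_0Z\le\tfrac12n^{3+\frac1{2\beta}}\sqrt T\le T/2$$
by the assumption on $T$. Write $\mathbb P_l$ for the law of the history in market $l$. The chain rule for relative entropy gives
$$\frac1K\sum_{l=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le\frac{2\lambda^2}{K}\bigl(T+N^2\,\E_0Z\bigr)\le\frac{3\lambda^2T}{K}=\frac3{64}.$$
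By the inequalities of Pinsker and Jensen, the average total variation distance is below $1/4$. Therefore
$$\frac1K\sum_{l=1}^K\E_lT_l\le\frac TK+\frac T4\le\frac{3T}4 .$$
In some market $l$ the policy spends at least $T/4$ rounds outside cell $l$ in expectation. It follows that $\rho\ge c_0\lambda T/72=c_0\sqrt{KT}/576$. This proves:

\begin{theorem}\label{lower}
For each $\beta\ge1$ there is $c_\beta>0$ such that, for all $n\ge6$ and $T\ge n^{6+1/\beta}$,
$$\cR_\beta(n,T)\ge c_\beta\,n^{\frac1{2\beta}}\sqrt T .$$
The bound holds even if the curves are $C^\infty$ with their first $\beta$ derivatives bounded in absolute value, different types buy different quantities at all but finitely many prices, and the seller is told the type probabilities and the union of the curves.
\end{theorem}

In this range $n^{1+1/\beta}\le T^{1/3}$, so Theorems \ref{upper} and \ref{lower} give \eqref{main}.

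For $\beta=2$ the curves above have bounded $k''$, and slopes bounded away from $0$ and $-\infty$. By \eqref{derivs}, rescaling by a large constant makes $v'''\le2$ and $v''\le-\mu$ on the purchased quantities, for an absolute $\mu>0$. So $n^{1/4}\sqrt T$ is the rate under the conditions of \cite{Shen} themselves. In the same range Proposition \ref{labels} gives $O(\sqrt T\log T)$ with disclosed types. Hiding the types thus multiplies the minimax regret by at least a constant times $n^{1/4}/\log T$.

For arbitrary concave utilities the restriction on the horizon can be removed.

\begin{corollary}
For $n\ge3$ and $T\ge27$, the minimax regret $\cR_1(n,T)$ is of order $\min\{\sqrt{nT},\,T^{2/3}\}$, up to a factor $\log^3T$.
\end{corollary}

\begin{proof}
If $n^3\le T$, then $n^2\le\sqrt{nT}$ and Theorem \ref{upper} gives the upper bound. Otherwise run Exp3, whose regret with $A$ arms is $O(\sqrt{AT\log A})$ \cite{ACFS}, on $A=\lceil T^{1/3}\rceil$ equally spaced prices. As in \eqref{grid}, the discretization loses $O(T/A)$.

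Linear utilities on $[0,1]$ give single-step demand curves. For $n'\ge3$ such types and $T\ge(n')^3$, the minimax regret is $\Omega(\sqrt{n'T})$ \cite[Theorem 1]{CCP}. Take $n'=\min\{n,\lfloor T^{1/3}\rfloor\}$.
\end{proof}

For $\beta\ge2$ and $T<n^{6+1/\beta}$, Theorem \ref{upper} still holds but we do not determine the exact rate. At such horizons the seller can afford to explore the transit zones of our construction. We also leave open the logarithmic gap in \eqref{main}. Finally, the probes for $\beta\ge2$ use polynomially small price changes and rely on exact quantities, which the model of \cite{Shen} provides. Our results do not cover noisy measurements of the purchase.

\begin{thebibliography}{99}

\bibitem{AFHKR} A.~Agarwal, D.~Foster, D.~Hsu, S.~Kakade and A.~Rakhlin (2013). Stochastic convex optimization with bandit feedback. \emph{SIAM Journal on Optimization} 23.

\bibitem{ALRS} S.~Ar, R.~Lipton, R.~Rubinfeld and M.~Sudan (1998). Reconstructing algebraic functions from mixed data. \emph{SIAM Journal on Computing} 28.

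\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32.

\bibitem{BCMG} F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi and N.~Gatti (2025). Regret minimization for piecewise linear rewards: contracts, auctions, and beyond. \emph{ACM Conference on Economics and Computation}.

\bibitem{Bollini} M.~Bollini, F.~Bacchiocchi, S.~Coutts, M.~Castiglioni and A.~Marchesi (2026). Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi (1995). \emph{Polynomials and Polynomial Inequalities}, Section 5.1. Springer.

\bibitem{CCP} N.~Cesa-Bianchi, T.~Cesari and V.~Perchet (2019). Dynamic pricing with finitely many unknown valuations. \emph{Algorithmic Learning Theory}. arXiv:1807.03288.

\bibitem{Dumbgen} L.~D\"umbgen (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9.

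\bibitem{EMM} E.~Even-Dar, S.~Mannor and Y.~Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research} 7.

\bibitem{KLMZ} D.~Kane, S.~Lovett, S.~Moran and J.~Zhang (2017). Active classification with comparison queries. \emph{FOCS}.

\bibitem{KL} R.~Kleinberg and T.~Leighton (2003). The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}.

\bibitem{LNOPZ} T.~Lykouris, S.~Nietert, P.~Okoroafor, C.~Podimata and J.~Zimmert (2025). Contextual dynamic pricing with heterogeneous buyers. arXiv:2512.09513.

\bibitem{Shen} O.~Shen (2022). Online revenue maximization with unknown concave utilities. arXiv:2210.00391.

\bibitem{WCS} Y.~Wang, B.~Chen and D.~Simchi-Levi (2021). Multimodal dynamic pricing. \emph{Management Science} 67.

\end{thebibliography}

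\end{document}
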